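# On the Number of One-Group Solves Needed for Group Lasso

Claude

*Autonomous unpublished manuscript*

## 1 Group Lasso Problem

Split $\beta\in\mathbb R^p$ into groups $\beta_1,\dots,\beta_G$. Given $\lambda>0$ and penalty factors $w_j>0$, the group lasso [Yuan and Lin, 2006] is the problem

$$\underset{\beta\in\mathbb R^p}{\text{minimize}}\quad f(\beta)+\lambda\sum_{j=1}^G w_j\|\beta_j\| \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. We assume only that $f:\mathbb R^p\to(-\infty,\infty]$ is closed, proper, convex and bounded below. This covers the Gaussian, logistic, Poisson and hinge losses. Convex constraints and the ridge term of the elastic net can be absorbed into $f$.

The solver of Yang [2023] and Yang and Hastie [2024] rests on the fact that a single group is easy. Their block update is

$$\underset{x}{\text{minimize}}\quad \tfrac12x^\top\Sigma x-v^\top x+\lambda\|x\|, \tag{2}$$

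and a nonzero solution is $x=(\Sigma+\lambda h^{-1}I)^{-1}v$, where $h$ is the root of the scalar function $\varphi(h)=\|(h\Sigma+\lambda I)^{-1}v\|^2-1$. They make each such solve fast. We ask *how many* such solves the full problem needs. Two definitions make the question precise.

**Definition 1.1** (One-Group Solve). A *one-group solve* returns a minimizer of

$$f(\beta)+R(\beta)+\|C\beta\|. \tag{3}$$

The algorithm chooses the matrix $C$ and the convex quadratic $R$, which may be restricted to an affine subspace.

In a block coordinate update, $R$ pins all groups but one and $C$ selects the remaining group. A ridge fit has $C=0$. A general one-group solve may involve all $p$ coefficients, but it contains only one norm.

**Definition 1.2** ($\varepsilon$-Solution). A vector is an *$\varepsilon$-solution* if it is an exact minimizer of (1) for some penalty factors $w'_j$ with $|w'_j-w_j|\le\varepsilon w_j$.

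This is the natural extension of Yang's stopping rule $|\varphi(h)|\le\varepsilon$. Indeed, for every $h>0$, the vector $(\Sigma+\lambda h^{-1}I)^{-1}v$ solves (2) exactly with $\lambda$ replaced by $\lambda\sqrt{1+\varphi(h)}$.

The definition controls the selection of every group, which a small relative objective error does not. For example, take the lasso with $X=I_2$, $y=(M,3)$ and $\lambda=1$. The vector $(M-1,0)$ has relative objective error $O(1/M)$, yet it is optimal only after the second penalty factor is tripled.

We prove matching bounds in $G$.

- **Upper bound (Theorem 2.1).** For every loss, $O(G\log(1/\varepsilon))$ one-group solves suffice. The constant is absolute. The bound involves no smoothness constant, condition number, initial distance, group size or regularization level.
- **Lower bound (Theorem 3.1).** For every sufficiently small $\varepsilon$, every algorithm needs $\Omega(G)$ solves. This holds for randomized algorithms, smooth strongly convex losses, and groups of any size.

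At any sufficiently small fixed accuracy, the answer is therefore $\Theta(G)$, which is the number of solves in a constant number of coordinate descent sweeps.

## 2 Optimizer Algorithm

In this section, we give the algorithm that attains the upper bound. By rescaling each $\beta_j$, we assume from now on that $\lambda w_j=1$. If $-u\in\partial f(\beta)$, then $\beta$ is optimal for penalty factors $w'$ whenever

$$\|u_j\|\le w_j'\ \text{ if }\beta_j=0,\qquad u_j=w_j'\beta_j/\|\beta_j\|\ \text{ if }\beta_j\ne0. \tag{4}$$

The reduction of (2) to a scalar equation goes back to Puig et al. [2009], Foygel and Drton [2010] and Qin et al. [2013]. Yu and Jin [2026] extend it to further penalties. These solves are normally used inside block coordinate descent, whose known rates depend on the data [Sun and Hong, 2015, Hong et al., 2017]. That dependence is unavoidable for coordinate descent. With two unit columns of correlation $1-t$ and $y=t^{-2}X_2$, a sweep maps $\beta_1$ to $(1-t)^2\beta_1-t$, so $\Omega(1/t)$ sweeps are needed even for $\varepsilon=1/2$. Homotopy methods can take exponentially many steps [Mairal and Yu, 2012].

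The method closest to ours is proximal path following [Tran-Dinh et al., 2014], which keeps a convex term exact and replaces a barrier by its quadratic model. On the dual of (1), it halves a bound on the objective error every $O(\sqrt G)$ steps. The number of halvings needed for an $\varepsilon$-solution depends on $f$ and is unbounded.

We borrow several other ideas. Ellipsoidal steps are due to Dikin [1967]. Steps that skip irrelevant scales were developed for linear programming by Vavasis and Ye [1996] and Lan et al. [2009]. Fixing a constraint once its multiplier is large is the principle of Tardos [1986]. The representation of a group norm by a ridge penalty is standard [Bach et al., 2012].

Data-independent iteration counts with a factor $\log(1/\varepsilon)$ are known for matrix and frame scaling [Linial et al., 2000, Dadush and Ramachandran, 2024]. A strongly polynomial algorithm for linear programming has also been announced (arXiv:2612.15390). Those results concern explicit linear-algebraic inputs. We know of no earlier data-independent bound for (1) with a general loss.

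Section 2.1 explains how to merge many groups into one. Section 2.2 adds the mechanism that removes the dependence on the data. Section 2.3 specializes to the Gaussian loss.

### 2.1 Merging the Groups

The algorithm maintains a dual vector $u$ and a set $F$ of *free* groups. Each free group has a radius $\omega_j$ close to $1$ and a positive *slack* $s_j=\omega_j^2-\|u_j\|^2$. The other groups are *frozen* and carry ridge parameters $h_j>0$. Define

$$b_j(u_j)=-\log(\omega_j^2-\|u_j\|^2),\qquad B=\sum_{j\in F}b_j,\qquad g=\nabla B(u_F),\qquad H=\nabla^2B(u_F).$$

Write $\|x\|_H=\sqrt{x^\top Hx}$ and fix $c=1/400$. For any $c'\in[c/2,c]$, put

$$a=u_F-H^{-1}g,\qquad \rho^2=2c'+\|g\|_{H^{-1}}^2. \tag{5}$$

The ellipsoid $\{x:\|x-a\|_H\le\rho\}$ is the set where the quadratic model of $B$ exceeds $B(u_F)$ by at most $c'$. We use its support function as a single penalty for all free groups:

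$$\underset{\beta}{\text{minimize}}\quad f(\beta)+\sum_{j\notin F}\frac{\|\beta_j\|^2}{2h_j}+a^\top\beta_F+\rho\|\beta_F\|_{H^{-1}}. \tag{6}$$

This is a one-group solve. Unless it returns $\beta_F=0$, it raises the barrier by a constant, whatever the scale of $f$.

### 2.2 Freezing and Thawing

When the slack of a group falls below a threshold $\delta_j$, we *freeze* the group. That is, we replace its barrier by the ridge penalty that best reproduces its current coefficients. The barrier of each group can then rise by only about $\log(1/\delta_j)$.

A frozen group satisfies $\beta_j=h_ju_j$ in later solves, so the directional condition in (4) holds exactly. However, $\|u_j\|$ may drift away from $1$. When $u_j$ has moved too far, we *thaw* the group: we restore its barrier with a slightly different radius and lower its threshold. The central estimate of the proof shows that thaws are rare enough to cost only a constant factor.

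**Algorithm 1: Merge, Freeze and Thaw**

**Data:** $f$, $\varepsilon$

1. Set $F\leftarrow\{1,\dots,G\}$ and $u\leftarrow0$. For all $j$, set $\omega_j\leftarrow1$ and $\delta_j\leftarrow\delta_0:=(\varepsilon/70)^2$.
2. Compute (5), and let $\beta$ solve (6). If $F=\emptyset$ or $\beta_F=0$, **return** $\beta$.
3. Set $\mu\leftarrow\|\beta_F\|_{H^{-1}}/\rho$ and $u_F\leftarrow a+H^{-1}\beta_F/\mu$. For $j\notin F$, set $u_j\leftarrow\beta_j/h_j$.
4. *Thaw.* For each $j\notin F$ with $\|u_j-\bar u_j\|>30\sqrt{\delta_j}$, set $\omega_j^2\leftarrow\|u_j\|^2+2\mu/h_j$ and $\delta_j\leftarrow\delta_j/4$, and add $j$ to $F$.
5. *Freeze.* For each $j\in F$ with $s_j\le\delta_j$, set $h_j\leftarrow\beta_j^\top u_j/\|u_j\|^2$ and $\bar u_j\leftarrow u_j$, and remove $j$ from $F$.
6. Go to step 2.

The algorithm accesses $f$ only through the minimizers of (6).

**Theorem 2.1** (Upper Bound). *Let $f$ be closed, proper, convex and bounded below, and let $0<\varepsilon\le1/2$. Every problem (6) posed by Algorithm 1 has a minimizer. For any choice of minimizers and of the numbers $c'$, the algorithm returns an $\varepsilon$-solution after at most $6000\,G\log(100/\varepsilon)$ one-group solves.*

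The proof is in Appendix A. We have not optimized the constants.

The theorem also applies to penalties $\sum_{j=1}^G w_j\|D_j\gamma\|$ for which the stacked matrix $D$ is injective. To see this, set $\tilde f(D\gamma)=f(\gamma)$, and let $\tilde f=\infty$ off the range of $D$. This includes the sparse group lasso and overlapping groups that cover the features.

### 2.3 Gaussian Loss

For $f(\beta)=\frac12\|y-X\beta\|^2$ with $X\in\mathbb R^{n\times p}$, problem (6) takes the form (2) after the frozen groups are eliminated. Since $c'$ may be anywhere in $[c/2,c]$, the scalar equation needs only a rough root. Appendix B finds one at a cost that does not depend on the spectrum of $\Sigma$.

**Corollary 2.1.1** (Operation Count). *Let $N=\min(n,p)$. For the Gaussian loss, an $\varepsilon$-solution can be computed with*

$$O\big(npN+N^2p\,G\log(1/\varepsilon)\big)$$

*exact arithmetic operations, comparisons and square roots, for all $X$, $y$, $\lambda$ and $w$.*

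## 3 Comparison against Other Algorithms

In this section, we compare Algorithm 1 with every algorithm that accesses $f$ through one-group solves. We allow the competitor unlimited computation. After each solve, it may also inspect $f$ and all its derivatives at the returned point. Since $R$ can pin $\beta$ to any point, this class includes gradient and Newton methods, as well as block coordinate descent, reweighted ridge regression and proximal path following.

**Theorem 3.1** (Lower Bound). *There are absolute constants $\varepsilon_0,\kappa>0$ with the following property. For every $G$ and all group sizes, there is a distribution over infinitely differentiable, strongly convex losses on which any randomized algorithm using at most $\kappa G-1$ one-group solves returns an $\varepsilon_0$-solution with probability at most $e^{-\kappa G}$.*

The proof is in Appendix C. Its main step shows that a single norm cannot imitate soft-thresholding in two coordinates at once. We then hide $\lfloor G/2\rfloor$ such pairs one behind another, in the spirit of Nemirovski [1994].

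In particular, the factor $\sqrt G$ of path following cannot be retained in a bound that is free of conditioning. We do not claim that the factor $\log(1/\varepsilon)$ in Theorem 2.1 is optimal. Our results also concern exact solves, and we make no claim about floating-point running time.

## A Upper Bound Results

### A.1 Properties of the Barrier

Differentiation gives

$$\nabla b_j=\frac{2u_j}{s_j},\qquad \nabla^2b_j=\frac2{s_j}I+\frac4{s_j^2}u_ju_j^\top,\qquad \nabla b_j^\top(\nabla^2b_j)^{-1}\nabla b_j\le1.$$

Each $b_j$ is standard self-concordant, and so is $B$. We use the following facts about any such function [Nesterov, 2004, Section 4.1]. If $r=\|d\|_{\nabla^2B(x)}<1$, then $x+d$ is in the domain, and

$$r-\log(1+r)\le B(x+d)-B(x)-\nabla B(x)^\top d\le-r-\log(1-r), \tag{7}$$

$$\|\nabla B(x+d)-\nabla B(x)-\nabla^2B(x)d\|_{\nabla^2B(x+d)^{-1}}\le\frac{r^2}{(1-r)^2}. \tag{8}$$

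The second bound follows by integrating the Hessian comparison $(1-r)^2\nabla^2B(x)\preceq\nabla^2B(x+d)\preceq(1-r)^{-2}\nabla^2B(x)$ along the segment.

### A.2 Analysis of One Iteration

At the start of each iteration, $f(\beta)\ge\text{const}-u^\top\beta$ for all $\beta$. Initially this holds because $u=0$ and $f$ is bounded below. Later it holds because $-u$ is a subgradient, as we verify next. The objective in (6) is therefore at least

$$\text{const}+\sum_{j\notin F}\Big(\frac{\|\beta_j\|^2}{2h_j}-u_j^\top\beta_j\Big)+\big(\rho-\|g\|_{H^{-1}}\big)\|\beta_F\|_{H^{-1}}.$$

This is coercive, so a minimizer $\beta^+$ exists.

Let $\mu^+=\|\beta_F^+\|_{H^{-1}}/\rho$. It vanishes exactly in the final iteration. The optimality condition of (6) gives a vector $u^+$ with $-u^+\in\partial f(\beta^+)$ and

$$\beta_j^+=h_ju_j^+\ \ (j\notin F),\qquad \beta_F^+=\mu^+H(u_F^+-a),\qquad \|u_F^+-a\|_H\le\rho.$$

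If $\mu^+>0$, the last relation is an equality and $u^+$ is the vector computed in step 3. Put

$$d=u^+-u,\qquad r=\|d_F\|_H,\qquad m=g^\top d_F+r^2/2.$$

By (5),

$$\beta_F^+=\mu^+(g+Hd_F),\qquad m\le c',\qquad \mu^+m=\mu^+c'. \tag{9}$$

After step 4 of a non-final iteration, define for each free group

$$e_j=\nabla b_j(u_j)-\beta_j/\mu,\qquad \eta_j=\|e_j\|_{\nabla^2b_j(u_j)^{-1}},$$

and set

$$\eta^2=\sum_j\eta_j^2,\qquad V=\mu(c+2\eta^2).$$

A group that has just thawed has $s_j=2\mu/h_j$ and $\beta_j=h_ju_j$, so its error $e_j$ is zero. For the final iteration we set $V=0$.

We argue by induction over the iterations, with the hypotheses that $\eta\le1/49$ and that every radius is at least $1/2$. Lemma A.2 propagates the first hypothesis, and Lemma A.3 propagates the second. The first implies

$$\mu/400\le V\le\mu/300. \tag{10}$$

**Lemma A.1** (Freezing). *When group $j$ is frozen, $h_j\ge\mu/s_j\ge\mu/\delta_j$ and $\|\beta_j-h_ju_j\|^2\le2\mu h_j\eta_j^2$.*

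*Proof.* We have $h_j/\mu=2/s_j-e_j^\top u_j/\|u_j\|^2$. The Hessian formula gives $\|u_j\|_{\nabla^2b_j}\le2\omega_j\|u_j\|/s_j$. Also $\|u_j\|\ge\omega_j/2$, because $s_j\le\delta_0$ and $\omega_j\ge1/2$. Hence

$$|e_j^\top u_j|/\|u_j\|^2\le4\eta_j/s_j\le1/s_j,$$

which proves the first claim.

Let $e_j^\perp$ be the component of $e_j$ orthogonal to $u_j$. Then $\beta_j-h_ju_j=-\mu e_j^\perp$ and $\|e_j^\perp\|^2\le2\eta_j^2/s_j$. Since $\mu/s_j\le h_j$, the second claim follows. □

**Lemma A.2** (One Iteration). *Every iteration has $r\le1/8$. Every non-final iteration has $\eta^+\le1/49$, and its move from $u$ to $u^+$ raises $B$ by at least $1/2000$. Every iteration after the first satisfies*

$$V^++\frac12\sum_{j\notin F}h_j\|d_j\|^2\le V. \tag{11}$$

*Proof.* In the first iteration $g=0$, so $r^2\le2c<1/64$.

In a later iteration, monotonicity of $\partial f$ gives $d^\top(\beta^+-\beta)\le0$. We bound each part of this inner product. For the free groups, (9) gives

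$$d_F^\top\beta_F^+=\mu^+(c'+r^2/2).$$

Since $\beta_F=\mu(g-e_F)$,

$$d_F^\top\beta_F=\mu\big(m-r^2/2-e_F^\top d_F\big)\le\mu\Big(c'-r^2/4+\sum_{j\in F}\eta_j^2\Big).$$

A group that remained frozen through the previous iteration contributes $d_j^\top(\beta_j^+-\beta_j)=h_j\|d_j\|^2$. By Lemma A.1, a newly frozen group contributes

$$h_j\|d_j\|^2+d_j^\top(h_ju_j-\beta_j)\ge\tfrac12h_j\|d_j\|^2-\mu\eta_j^2.$$

Adding these estimates yields

$$\mu^+(c'+r^2/2)+\frac12\sum_{j\notin F}h_j\|d_j\|^2\le\mu\big(c'-r^2/4+\eta^2\big). \tag{12}$$

The left side is nonnegative, so $r^2\le4(c+49^{-2})<1/64$. In particular, every free group stays strictly inside its ball.

In a non-final iteration, (8) and (9) give

$$\eta^+\le\frac{r^2}{(1-r)^2}\le\min\Big\{\frac1{49},\frac r2\Big\}.$$

By (7), the barrier rises by at least $m-r^3/3\ge1/800-1/1536>1/2000$.

Finally, drop the term $-r^2/4$ in (12) and multiply by $c/c'\in[1,2]$. This gives

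$$\mu^+(c+r^2/2)+\frac12\sum_{j\notin F}h_j\|d_j\|^2\le\mu(c+2\eta^2).$$

Since $2(\eta^+)^2\le r^2/2$ in a non-final iteration, and $V^+=0$ in the final one, (11) follows. □

### A.3 Drift of the Frozen Groups

A *frozen spell* of a group lasts from a freeze to the next thaw, or to termination. Its parameters $h_j$ and $\delta_j$ are constant.

**Lemma A.3** (Radii). *Throughout a frozen spell with radius $\omega$ and threshold $\delta$, we have $\big|\|u_j\|-\omega\big|\le32\sqrt\delta$. If the spell ends in a thaw, the new slack is at most $3\delta$. All radii, and the norms $\|u_j\|$ of all frozen groups, stay within $\varepsilon$ of $1$.*

*Proof.* Let $\bar\mu$ be the value of $\mu$ at the freeze. By (10) and (11), all later values satisfy $V\le\bar\mu/300$ and $\mu\le4\bar\mu/3$. Since $h_j\ge\bar\mu/\delta$, inequality (11) shows that each step of the spell has $\|d_j\|\le\sqrt\delta$.

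Before each step, $\|u_j-\bar u_j\|\le30\sqrt\delta$. Also $\big|\|\bar u_j\|-\omega\big|\le\sqrt\delta$. Together these give the first claim.

At a thaw, the new slack is $2\mu/h_j\le3\delta$. The radius therefore changes by at most $34\sqrt\delta$. Each thaw halves $\sqrt{\delta_j}$, so all the stated deviations from $1$ are at most $68\sqrt{\delta_0}<\varepsilon$. □

This completes the induction. The next lemma is what avoids a factor of $\log G$ in Theorem 2.1.

**Lemma A.4** (Thaws Are Rare). *The first $T$ non-final iterations contain at most $T/25000$ thaws.*

*Proof.* Let $V_k$ be the value of $V$ after iteration $k$, and let $d^k$ be the displacement in iteration $k+1$, for $1\le k<T$. Index the frozen spells by $\sigma$. Suppose spell $\sigma$ belongs to group $j$, begins at the end of iteration $k_\sigma$, and has parameters $h_\sigma$ and $\delta_\sigma$. Put $x_{\sigma k}=\sqrt{h_\sigma}\,\|d_j^k\|$ for steps in the spell, and $x_{\sigma k}=0$ otherwise. By (11),

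$$\sum_\sigma x_{\sigma k}^2\le2(V_k-V_{k+1}).$$

For $i\in\mathbb Z$, define

$$I_i=\{k:4^{-i-1}<V_k\le4^{-i}\},\qquad y_{\sigma i}=\sum_{k\in I_i}x_{\sigma k}.$$

Each $I_i$ is an interval because $V_k$ is nonincreasing. Cauchy–Schwarz and telescoping give

$$\sum_\sigma y_{\sigma i}^2\le2\,|I_i|\,4^{-i}. \tag{13}$$

Let $\ell_\sigma$ be the length of the path of $u_j$ during the spell, and let $i_\sigma$ satisfy $4^{-i_\sigma-1}<V_{k_\sigma}\le4^{-i_\sigma}$. A second application of Cauchy–Schwarz gives

$$h_\sigma\ell_\sigma^2=\Big(\sum_{i\ge i_\sigma}y_{\sigma i}\Big)^2\le\Big(\sum_{i\ge i_\sigma}4^{-i}\Big)\sum_i4^iy_{\sigma i}^2\le\frac{16}3V_{k_\sigma}\sum_i4^iy_{\sigma i}^2.$$

By Lemma A.1 and (10), $h_\sigma\ge300V_{k_\sigma}/\delta_\sigma$. Summing over the spells and using (13), we obtain

$$\sum_\sigma\frac{\ell_\sigma^2}{\delta_\sigma}\le\frac1{300}\cdot\frac{16}3\cdot2T\le\frac T{28}.$$

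A spell that ends in a thaw contributes more than $900$ to the left side, which proves the lemma. □

### A.4 Proof of Theorem 2.1

Consider the first $T$ non-final iterations. By Lemma A.2, their moves raise the barrier by at least $T/2000$ in total. We bound the same total from above, one free period of one group at a time.

Before each move, a free group has slack greater than $\delta_j$. Apply the upper bound in (7) to $b_j$, using $r\le1/8$ and the fact that $\nabla b_j$ has local norm at most $1$. It shows that the slack after the move is at least $7\delta_j/8$.

The first free period of a group begins with slack $1$, so it contributes at most $\log(2/\delta_0)$. By Lemma A.3, each later free period begins with slack at most $12$ times its new threshold. It therefore contributes at most $\log(96/7)<3$. A period without moves contributes zero. Lemma A.4 now gives

$$\frac T{2000}\le G\log\frac2{\delta_0}+\frac{3T}{25000}.$$

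Hence $T\le5400\,G\log(100/\varepsilon)$. Adding the final iteration gives the stated count.

At termination, each free group has $\beta_j^+=0$ and $\|u_j^+\|<\omega_j$, and we set $w_j'=\omega_j$. Each frozen group has $\beta_j^+=h_ju_j^+$, and we set $w_j'=\|u_j^+\|$. Then (4) holds exactly. Lemma A.3 gives $|w_j'-1|\le\varepsilon$ for all $j$. □

## B Gaussian Loss Results

In this section, we prove Corollary 2.1.1.

### B.1 Reduction to the Scalar Equation

If $n>p$, a QR decomposition reduces $X$ to $p$ rows in $O(np^2)$ operations. We may thus assume that $X$ has $N$ rows.

Factor $I+\sum_{j\notin F}h_jX_jX_j^\top=LL^\top$. For fixed $\beta_F$, the optimal frozen groups are

$$\beta_j=h_jX_j^\top(LL^\top)^{-1}(y-X_F\beta_F),$$

and the loss plus the ridge terms equals $\frac12\|L^{-1}(y-X_F\beta_F)\|^2$. Substitute $\beta_F=H^{1/2}x$. Then (6) becomes (2) with penalty $\rho$ and

$$Z=L^{-1}X_FH^{1/2},\qquad \Sigma=Z^\top Z,\qquad v=Z^\top L^{-1}y-H^{1/2}a.$$

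Each block of $H^{1/2}$ is a multiple of the identity plus a rank-one matrix. A thin QR decomposition of $[Z^\top\ v]$ reduces the dimension to some $M\le N+1$, and Householder reflections make $\Sigma$ tridiagonal. All of this costs $O(N^2p)$.

For every $\mu>0$, the vector $x=\mu(I+\mu\Sigma)^{-1}v$ is an exact solution for

$$\rho^2=\Phi(\mu):=\|(I+\mu\Sigma)^{-1}v\|^2.$$

Let $\tau=3c/2+\|g\|_{H^{-1}}^2\le G+1$. If $\|v\|^2\le\tau$, then $x=0$ solves the problem with $c'=3c/4$. Otherwise, that problem has a nonzero minimizer by Theorem 2.1, so $\Phi(\mu^\star)=\tau$ for some $\mu^\star>0$.

It now suffices to find $\mu$ with $|\Phi(\mu)/\tau-1|\le\xi:=c/(2G+2)$. Such a $\mu$ gives an exact solution for an admissible $c'$.

### B.2 Bracketing the Root

Each evaluation of $\Phi$ costs $O(M)$. Moreover $-2\le d\log\Phi/d\log\mu\le0$. Given a bracket with endpoint ratio $A$, bisection at the geometric mean therefore succeeds in $O(\log((1+\log A)/\xi))$ evaluations.

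Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $\Sigma$. Their elementary symmetric polynomials $E_i$ can be read off the characteristic polynomial in $O(M^2)$ operations. Since

$$\sigma_1\cdots\sigma_i\le E_i\le2^M\sigma_1\cdots\sigma_i,$$

the number $\nu_i=E_{i-1}/E_i$ is within a factor $2^M$ of $1/\sigma_i$.

Put $K=7/\xi$. Evaluate $\Phi$ at the endpoints of the windows $[\nu_i/(2^MK),\,2^MK\nu_i]$. If $\mu^\star$ lies in a window, bisect there.

Otherwise, $\mu^\star$ lies in a component $(\mu_1,\mu_2)$ of the complement. On this component, each $\mu\sigma_i$ stays below $1/K$ or stays above $K$. Hence there are constants $A_0,A_1\ge0$ such that, throughout the component,

$$\Phi(\mu)\le A_0+A_1/\mu^2\le(1+1/K)^2\,\Phi(\mu).$$

If $\mu_1=0$, then $A_1=0$, and $\mu_2$ already meets the tolerance.

If $\mu_1>0$, set $\mu_3=\mu_1\sqrt{\Phi(\mu_1)/\tau}$. Since $\mu^2\Phi(\mu)$ is nondecreasing, $\mu_1\le\mu_3\le\mu^\star$. Also $A_1\le4\tau\mu_3^2$. If $\Phi(K\mu_3)\le\tau$, bisect on $[\mu_3,K\mu_3]$. Otherwise $K\mu_3<\mu^\star$ and

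$$\tau<\Phi(K\mu_3)\le(1+1/K)^2\tau+4\tau/K^2\le(1+\xi)\tau,$$

so $K\mu_3$ meets the tolerance.

Each iteration of Algorithm 1 therefore costs $O(N^2p)$, and Theorem 2.1 gives the corollary. □

## C Lower Bound Results

### C.1 One Norm Cannot Threshold Two Coordinates

Let $\pi$ be the projection of $\mathbb R^2$ onto the square $S=[-1,1]^2$. We identify $v\in\mathbb R^2$ with a vector in $\mathbb R^p$ supported on the first two coordinates.

**Lemma C.1.** *There are absolute constants $\gamma\in(0,1/2)$ and $p_0>0$ with the following property. For any $R$ and $C$ as in (3), let $\beta(v)$ minimize*

$$\tfrac12\|\beta-v\|^2+R(\beta)+\|C\beta\|,$$

*and let $z(v)$ be the first two coordinates of $v-\beta(v)$. If $v$ is uniform on $[-2,2]^2$, then $\|z(v)-\pi(v)\|_\infty\ge\gamma$ with probability at least $p_0$.*

*Proof.* We first find a conic through a corner of $S$ on which $z$ is affine.

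The proximal map of $R$ has the form $x\mapsto\beta_0+Px$ with $0\preceq P\preceq I$. Put $J=CPC^\top$ and $l(v)=C(\beta_0+Pv)$. The optimality conditions are

$$\beta=\beta_0+P(v-C^\top x),\qquad (J+\mu I)x=l(v),\qquad \mu\ge0,\qquad \|x\|\le1, \tag{14}$$

with $\|x\|=1$ if $\mu>0$. Here $\mu=\|C\beta\|$.

Let $\bar\mu$ be the largest value of $\mu$ at the four corners of $S$. Define

$$x(v)=(J+\bar\mu I)^\dagger l(v),\qquad Q(v)=\|x(v)\|^2.$$

The convex quadratic $Q$ is at most $1$ at each corner. Let $v_0$ be a corner where $Q$ is largest, and put $\Gamma=\{v:Q(v)=Q(v_0)\}$.

If $\bar\mu>0$, then $Q(v_0)=1$. If $\bar\mu=0$, then $l(v)$ lies in the range of $J$ at the corners, and hence everywhere. In both cases, $x(v)$ and $\bar\mu$ satisfy (14) for all $v\in\Gamma$. Thus $z$ agrees on $\Gamma$ with an affine map. This map is $1$-Lipschitz, because

$$0\preceq I-P+PC^\top(J+\bar\mu I)^\dagger CP\preceq I.$$

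Next we show that $\Gamma$ is uniformly smooth at $v_0$. We claim that there are absolute constants $A,t_0>0$ and a unit vector $\tau$ such that, for $0<t\le t_0$, some points $v_\pm\in\Gamma$ satisfy

$$\|v_\pm-(v_0\pm t\tau)\|\le At^2. \tag{15}$$

The function $\psi=Q(v_0)-Q$ is concave and is nonnegative on $S$. Hence $0\le\psi\le2\psi(0)$ on $S$. If $\psi(0)=0$, then $\Gamma=\mathbb R^2$ and (15) is immediate.

Otherwise, normalize so that $\psi(0)=1$. The coefficients of $\psi$ are then bounded by an absolute constant, and concavity gives $\|\nabla\psi(v_0)\|\ge1/\sqrt2$. Let $\nu$ be the unit vector along this gradient, and take $\tau\perp\nu$. Then

$$\psi(v_0\pm t\tau+s\nu)=s\|\nabla\psi(v_0)\|+O(t^2+s^2).$$

For small $t$, this has a zero with $|s|\le At^2$, which proves (15).

We now compare second differences. Since $z$ agrees with a $1$-Lipschitz affine map on $\Gamma$,

$$\|z(v_+)+z(v_-)-2z(v_0)\|\le2At^2.$$

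Since $v_0$ is a corner, $\|\pi(v_0+t\tau)+\pi(v_0-t\tau)-2\pi(v_0)\|=t$ for $t\le1$. Therefore

$$\|\pi(v_+)+\pi(v_-)-2\pi(v_0)\|\ge t-2At^2.$$

Fix $t=\min\{t_0,1/(8A),1/2\}$. Then $\|z-\pi\|\ge t/8$ at one of $v_0,v_+,v_-$. Both $z$ and $\pi$ are $1$-Lipschitz on $\mathbb R^2$. Hence $\|z-\pi\|_\infty\ge t/32$ on a disc of radius $t/32$ contained in $[-2,2]^2$. □

### C.2 Construction of the Loss

Assume $G\ge2$ and let $K=\lfloor G/2\rfloor$. Choose one coordinate from each of $2K$ groups, and arrange these coordinates of $u$ in pairs $z_1,\dots,z_K\in\mathbb R^2$. Let $z_0$ collect the remaining coordinates.

Draw $v_1,\dots,v_K$ independently and uniformly from $[-2,2]^2$. For $1\le k\le K+1$, define

$$\gamma_k=\gamma\Big(1-\frac{k-1}{2K}\Big),\qquad U_k=\{u:\|z_i-\pi(v_i)\|_\infty<\gamma_k\text{ for all }1\le i<k\}.$$

These open sets decrease with $k$.

Let $\psi_k(z_1,\dots,z_{k-1})\in[0,1]$ be a smooth cutoff that equals $1$ on $U_{k+1}$ and has support inside $U_k$. We take it to be a translate of a fixed function, with $\psi_1=1$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, compactly supported and equal to $1$ on $S$. For constants $D\ge2$ and $\theta\in(0,1)$, put

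$$q_k(u)=\frac12\sum_{i=0}^K\theta^i\|z_i\|^2-\sum_{i=1}^k\theta^i\,T_i(u),\qquad T_i=\psi_i\,\chi(z_i/D)\,v_i^\top z_i.$$

The Hessian of $z\mapsto\chi(z/D)v_i^\top z$ is $O(1/D)$. Choose $D$ so that its norm is at most $1/4$. The remaining second derivatives of $T_i$ are bounded in terms of $K$ alone. Hence, for some $\Lambda=\Lambda(K)$ and every direction $d$,

$$|d^\top\nabla^2T_i\,d|\le\tfrac12\|d_i\|^2+\Lambda\sum_{1\le l<i}\|d_l\|^2.$$

Choose $\theta$ with $\Lambda\theta/(1-\theta)\le1/4$. Then

$$\frac14\sum_i\theta^i\|d_i\|^2\le d^\top\nabla^2q_k\,d\le2\sum_i\theta^i\|d_i\|^2.$$

Thus $f_k(\beta):=q_k^*(-\beta)$ is infinitely differentiable and strongly convex, where $q_k^*$ is the convex conjugate. Moreover, $u=-\nabla f_k(\beta)$ if and only if $\beta=-\nabla q_k(u)$. The hard loss is $f=f_K$.

The construction has three properties.

1. The function $q_k$ and the set $U_{k+1}$ depend only on $v_1,\dots,v_k$. Near any point outside $U_{k+1}$, we have $q_K=q_k$.
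2. On $U_{k+1}$, the function $q_k$ is the quadratic $\frac12\sum_i\theta^i\|z_i\|^2-\sum_{1\le i\le k}\theta^iv_i^\top z_i$.
3. With $\varepsilon_0=\gamma/4$, every $\varepsilon_0$-solution $\beta$ for $f$ satisfies $-\nabla f(\beta)\in U_{K+1}$.

The first two follow from the choice of cutoffs. For the third, fix admissible penalty factors $w'$. Set $z_0=0$, and obtain $z_i$ by clipping each coordinate of $v_i$ at the corresponding $\pm w_j'$. The resulting $u$ lies in $U_{K+1}$. By property 2, $\beta=-\nabla q_K(u)$ has pairs $\theta^i(v_i-z_i)$ and is zero elsewhere. It satisfies (4), so it is the unique minimizer for $w'$.

### C.3 Proof of Theorem 3.1

Condition on the randomness of the algorithm. Treat its output $\hat\beta$ as one more query, in which $R$ pins $\beta$ to $\hat\beta$.

Under the loss $f_k$, the answer to a query is the unique pair $(\beta,u)$ with

$$\beta=-\nabla q_k(u),\qquad u\in\partial\big(R+\|C\cdot\|\big)(\beta).$$

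We reveal $v_1,v_2,\dots$ one at a time. After revealing $v_k$, we compute the answer to the pending query under $f_k$. If $u\notin U_{k+1}$, we call the query *resolved*. By property 1, this is also the answer under $f$, and $f=f_k$ near $\beta$. We pass this information to the algorithm and take its next query. If $u\in U_{k+1}$, the query remains pending. In either case, the query pending when $v_k$ is revealed depends only on $v_1,\dots,v_{k-1}$.

Suppose the query is not resolved by $v_k$. Then $\|z_k-\pi(v_k)\|_\infty<\gamma$. By property 2, the same pair answers the query for the quadratic loss

$$\sum_{i=0}^K\frac{\|\beta_{(i)}\|^2}{2\theta^i}-\sum_{i=1}^kv_i^\top\beta_{(i)},$$

where $\beta_{(i)}$ denotes the coordinates that correspond to $z_i$.

Substitute $\beta_{(i)}=\theta^{(i+k)/2}\tilde\beta_{(i)}$, divide the objective by $\theta^k$, and absorb the terms involving $v_1,\dots,v_{k-1}$ into $R$. This gives the problem of Lemma C.1 with $v=v_k$ and $z(v)=z_k$. Hence each reveal resolves the pending query with conditional probability at least $p_0$.

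After padding the algorithm with dummy queries, the number of resolved queries stochastically dominates a $\mathrm{Binomial}(K,p_0)$ variable. By the Chernoff bound, it is at least $p_0K/2$ except with probability $e^{-p_0K/8}$.

Set $\kappa=p_0/24$. Since $K\ge G/3$, we have $\kappa G\le p_0K/8$. Thus, with probability at least $1-e^{-\kappa G}$, all of the at most $\kappa G$ queries are resolved, including the output. In that event $-\nabla f(\hat\beta)\notin U_{K+1}$, and property 3 shows that $\hat\beta$ is not an $\varepsilon_0$-solution. For $G=1$ the statement is vacuous. □
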